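# Linear Speedup for Every Agent in Personalized Average-Reward TD Learning, and the Price of Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $K$ agents that evaluate a policy in different Markov environments. Their $d$-dimensional value weights lie in an unknown subspace of dimension $r$. Each agent sees one trajectory of length $T$, which may be far below $d$. We give a polynomial-time TD algorithm under which, for $K\le d/r^2$, every agent $k$ has mean squared error $\tilde O((r+d\ell_k)/T+N\ell_k)$. Here $\ell_k$ is the agent's leverage score in the population, and $N$ counts the agents whose leverage exceeds roughly $T/d$. No warm start, eigengap or similarity between environments is assumed. With balanced leverages, every agent attains the linear speedup $\tilde O(rd/(KT))$.

We prove that both leverage terms are necessary, the second up to a factor $r^{o(1)}$. The second term disappears when the agents have a common feature covariance, so it is the price of heterogeneity. It does not affect the rate of the average error. For an individual agent, however, it can change the minimax risk by a factor of about $r$.

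## 1. Introduction

Robots in different homes, or vehicles in different districts, visit different states and need different value functions. If these functions share a low-dimensional structure, the agents should be able to split the cost of learning it. This matters most when no agent has enough data to learn alone.

Wang et al. (2026a) formulated this problem for average-reward temporal-difference (TD) learning and asked whether the gains from collaboration outweigh the harm done by heterogeneity. They bound the error averaged over agents, and leave the dependence on the feature dimension open. An average, however, tells a particular agent little about its own model.

> *Question: How much does each agent gain from collaborating, and how much of that gain does heterogeneity take away?*

The obstacle is bias. An agent's expected TD update is its error multiplied by an unknown matrix that depends on its environment. With $T\ll d$ samples the agent cannot invert this matrix. Pooling updates reduces their noise, but need not reduce their distortion.

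We answer the question for $K\le d/r^2$, up to subpolynomial factors. The answer involves the leverage scores $\ell_k\in[0,1]$, which sum to at most $r$.

- **A guarantee for every agent** (Theorem 1). On every instance, our algorithm satisfies
$$\mathbb E\|\hat z^k-z^k\|^2=\tilde O\Big(\frac{r+d\ell_k}{T}+N\ell_k\Big)\quad\text{for all }k.\tag{1}$$
It starts from zero, and each agent uploads only polylogarithmically many vectors.
- **Matching lower bounds** (Theorem 2). The term $d\ell_k/T$ is necessary even in identical environments. The term $N\ell_k$ is necessary under heterogeneity, even with centralized data and unlimited computation.
- **A phase transition** (Corollary 2). Let $\bar\ell$ be the largest leverage in the population. An agent of leverage $\ell$ has minimax risk about $d\ell/T$ when $T\gg d\bar\ell$, and about $\min\{1,rd\ell/T\}$ when $T\ll d\bar\ell$. Its full speedup is thus guaranteed only once the least typical agent has enough data.

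A common route to an individual guarantee is to bound the total squared error by $rd/T$ and deduce $rd\ell_k/T$ for agent $k$. Our results identify when this extra factor $r$ is real, and remove it otherwise. They include multi-task linear regression with unknown task-specific covariances as a special case.

## 2. Related Work

**Federated RL in heterogeneous environments.** Learning one common value function leaves a heterogeneity bias (Jin et al., 2022). Xiong et al. (2025) and Wang et al. (2026a,b) learn a shared representation with personal heads. Zhang and Azizan (2026) and Labbi et al. (2026) give personalized guarantees whose speedup depends on similarity between the agents' systems. These works do not determine an individual agent's minimax risk under a shared subspace.

**Shared representations in regression.** Tripuraneni et al. (2021), Collins et al. (2021) and Boursier et al. (2022) assume isotropic covariates. Du et al. (2021) and Zhang et al. (2024) allow task-specific covariances $\Sigma_k$, with at least order $d$ samples per task. Chen et al. (2022) measure a target task by the minimum-norm coefficients that we also use. Their bound carries the factor $r$.

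Niu et al. (2024) allow scarce data and different $\Sigma_k$, but assume that the products $\Sigma_kz^k$ share the subspace, which removes the bias studied here. Cai et al. (2026) obtain sharp subspace rates and list task-dependent covariances as an open direction.

**Techniques we build on.** Independent replicas are used by Niu et al. (2024), and mixing weights between agents by Even et al. (2022). Our constraint set is a Fantope (Vu et al., 2013) with a cap on its diagonal. The damped step adapts the block Frank–Wolfe argument of Allen-Zhu et al. (2017). The lower bound is motivated by the difficulty of unknown covariances in Kong and Valiant (2018). It uses an elementary variant of entropy subadditivity on the sphere (Carlen et al., 2004).

## 3. Problem Setup and Preliminaries

**Multi-agent policy evaluation.** Under a fixed policy, agent $k$ faces a Markov reward process with kernel $P^k$, stationary law $\mu^k$ and average reward $J^k$. The reward $R_t$ may be random given $(s_t,s_{t+1})$. The agent observes $(s_t,R_t)_{t<T}$ from an arbitrary initial state, independently of the others. For a known feature map $\phi:\mathcal S\to\mathbb R^d$, its differential value function is $\phi^\top z^k$:
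$$\mathbb E[R_t-J^k+\phi(s_{t+1})^\top z^k\mid s_t]=\phi(s_t)^\top z^k.\tag{2}$$

**Commonality and leverage.** The matrix $Z^*=[z^1,\dots,z^K]$ has rank at most $r\le\min\{d,K\}$, and $\|z^k\|\le1$. The leverage of agent $k$ is
$$\ell_k=\min\{\|c\|^2:Z^*c=z^k\}.$$
Equivalently, it is the $k$th diagonal entry of the projector onto the row space of $Z^*$. If $h$ agents share a value function, each has leverage at most $1/h$. An agent with a private direction has leverage $1$.

**TD samples.** Cut a trajectory into segments of $2L$ transitions and keep the second half of each. For two consecutive kept blocks, the second marked with tildes, put
$$x=\frac{\phi(s_0)-\phi(\tilde s_0)}{\sqrt2},\qquad x'=\frac{\phi(s_L)-\phi(\tilde s_L)}{\sqrt2},\qquad y=\sum_{l<L}\frac{R_l-\tilde R_l}{\sqrt2}.$$
The $L$-step TD direction is $g(z)=(y+(x'-x)^\top z)x$. Differencing cancels $J^k$. For $Z\in\mathbb R^{d\times K}$, column $k$ of $\hat F(Z)$ is the average of $g(Ze_k)$ over $n$ unused samples of agent $k$.

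**Notation.** We write $\|\cdot\|$ for the Euclidean and Frobenius norms. The relation $a\lesssim b$ means $a\le\Gamma b$, where $\Gamma$ is a fixed polynomial in $\log(2dKT)$ and the constants $\kappa,\tau$ of Section 5. The notation $\tilde O$ hides the same factors.

## 4. Algorithm: Mix-TD

Set
$$L=\tau\lceil2\log_2(12\kappa KT)\rceil,\qquad M=\lceil16\kappa\log(2KT)\rceil,\qquad n=\Big\lfloor\frac{T-1}{4LM(M+3)}\Big\rfloor,$$
$$\beta=2\kappa,\qquad \zeta=\frac1{4\kappa},\qquad D=d+r\sqrt{K(d+K)},\qquad \lambda=\frac{\theta n}{D}.$$
Here $1/\theta$ is a sufficiently large fixed polynomial in $\kappa,\tau,\log(2dKT)$. Note that $D\le3d$ when $K\le d/r^2$. The admissible *mixing matrices* are
$$\mathcal Q=\{Q\in\mathbb R^{K\times K}:\ 0\preceq Q\preceq I,\ \operatorname{tr}Q\le r,\ Q_{kk}\le\lambda\text{ for all }k\}.$$
A *replay* of a schedule $Q_0,Q_1,\dots$ runs the following recursion on fresh data:
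$$Z_0=0,\qquad Y_i=Z_i+\beta\hat F(Z_i),\qquad Z_{i+1}=(1-\zeta)Z_i+\zeta Y_iQ_i.\tag{3}$$
Each agent takes a local TD step, and the server returns a personalized combination of the results.

**Algorithm 1 (Mix-TD).** If $n<r/\theta$, output zero. Otherwise:

1. For $t=0,\dots,M-1$, run two replays of $Q_0,\dots,Q_{t-1}$ to obtain $Y_t'$ and $Y_t''$. Choose $Q_t\in\mathcal Q$ to maximize $\operatorname{tr}(Y_t'QY_t''^\top)$, to accuracy $1/T$.
2. Run one more replay to obtain $Z_M$. Let $\hat S$ be the span of its top $2r$ left singular vectors, or all of them if there are fewer.
3. Each agent starts from $z=0$ and repeats $M$ times: add its batch TD direction at $z$, then project onto the unit ball of $\hat S$. The result is $\hat z^k$.

Step 1 solves semidefinite programs, so the running time is polynomial. The algorithm uses $M(M+3)$ batches per agent. Three components matter.

(A) *Replays.* For a fixed schedule, (3) is affine, so its mean follows the noiseless dynamics exactly. Only the bias of this mean needs to be small in Frobenius norm. The noise is controlled one direction at a time, which saves the factor $r$.

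(B) *Two copies.* The product $Y_t'^\top Y_t''$ is unbiased for the Gram matrix of the mean. When $K\ll d$, it reveals how to mix agents well below the noise level of either copy.

(C) *The diagonal cap.* TD noise grows with the current error, by a factor $d/n\gg1$ in mean square. The constraint $Q_{kk}\le\lambda$ offsets this factor without any nonlinear projection.

## 5. Convergence Analysis

**Assumption 1 (Uniform ergodicity).** For an integer $\tau\ge1$, we have $d_{TV}((P^k)^t(s,\cdot),\mu^k)\le2^{-\lfloor t/\tau\rfloor}$ for all $k,s,t$.

**Assumption 2 (Exploration).** The unknown matrices $\Sigma_k=\operatorname{Cov}_{\mu^k}(\phi)$ satisfy $\kappa^{-1}I\preceq\Sigma_k\preceq I$.

**Assumption 3 (Sub-Gaussian features and rewards).** In stationarity, $R_t-J^k$ and $u^\top(\phi-\mathbb E_{\mu^k}\phi)$ have $L^p$ norm at most $\sqrt p$ for all unit $u$ and all $p\ge2$.

Assumption 3 replaces the normalization $\|\phi\|\le1$ of Wang et al. (2026a), which hides the dimension. No assumption compares one environment with another.

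### 5.1 Main Convergence Results

Appendix A shows that the samples may be treated as independent. It also shows that $\mathbb E\hat F(Z)=\mathcal A(Z^*-Z)$, where $\mathcal A$ multiplies column $k$ by a matrix $A_k$ with
$$\|A_k-\Sigma_k\|_{\rm op}\le1/(6\kappa KT).\tag{4}$$
Write $\|X\|_\Sigma^2=\sum_k(Xe_k)^\top\Sigma_kXe_k$. For a given schedule, let $\bar Z_i,\bar Y_i$ be the means of a replay, and define
$$\Delta_i=Z^*-\bar Z_i,\qquad G_i=Z_i-\bar Z_i,\qquad E_i=Y_i-\bar Y_i,$$
$$b_i=\frac1n+\frac\theta D\sum_{j\le i}(1-\zeta/2)^{i-j}\|\Delta_j\|^2.$$
In the lemmas, $n\ge r/\theta$, and the implied factors do not depend on $\theta$.

**Lemma 1 (One step).** Let $W,Z\in\mathbb R^{d\times K}$ and $Q\in\mathcal Q$. Put $Y=Z+\beta\mathcal A(W-Z)$ and $Z^+=(1-\zeta)Z+\zeta YQ$. Then
$$\|W-Z^+\|_\Sigma^2\le(1-\zeta)\|W-Z\|_\Sigma^2+\frac\zeta\beta\big(\|Y(I-Q)\|^2-\|Y-W\|^2\big).$$

Taking $W=Z^*$ controls the bias. Taking $W=0$ shows that every schedule contracts old noise.

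**Lemma 2 (A good mixing matrix).** Let $N_0=\#\{j:\ell_j>\lambda/2\}$. Some orthogonal projector $Q^*\in\mathcal Q$ satisfies $\|Z^*(I-Q^*)\|^2\le2N_0$.

**Lemma 3 (Replay noise).** Fix a schedule, a matrix $U$, and an orthogonal projector $\Pi$ on $\mathbb R^d$ of rank $p$. Then:

1. $\mathbb E\langle U,G_i\rangle^2\lesssim b_i\|U\|^2$;
2. $\mathbb E\|G_i\|^2\lesssim rd/n+Db_i$;
3. $\mathbb E\sup_{Q\in\mathcal Q}\|\Pi E_iQ^{1/2}\|^2\lesssim r(p+K)b_i$;
4. $\mathbb E\|\Pi E_i\|^2\lesssim Db_i$ if $p\le r$.

**Lemma 4 (Selection).** Conditionally on $Q_0,\dots,Q_{t-1}$, there is a random $X\ge0$ with $\mathbb EX^2\lesssim Db_t$ such that
$$\|\bar Y_t(I-Q_t)\|\le\|\bar Y_t(I-Q^*)\|+X.$$

**Theorem 1 (Every agent).** Under Assumptions 1–3 there is a factor $\Lambda\lesssim1$ with the following property. Let $N=\#\{j:\ell_j>T/(\Lambda D)\}$. For all $d,r,K,T$ and every agent $k$, Mix-TD satisfies
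$$\mathbb E\|\hat z^k-z^k\|^2\le\Lambda\Big(\frac{r+D\ell_k}{T}+N\ell_k\Big).$$
Moreover,
$$\frac1K\sum_k\mathbb E\|\hat z^k-z^k\|^2\le\Lambda\,\frac{r+rD/K}{T}.$$

For $K\le d/r^2$ this gives (1). Since the leverages sum to at most $r$, we always have $N\le\Lambda rD/T$.

**Corollary 1 (Linear speedup).** If all leverages are at most $\bar\ell$, then for every $T$,
$$\max_k\mathbb E\|\hat z^k-z^k\|^2\le4\Lambda(r+D\bar\ell)/T.$$

Indeed, either $N=0$ or the right side exceeds the trivial bound $4$. Three cases are of interest when $K\le d/r^2$:

- Balanced leverages, $\bar\ell=O(r/K)$, give $\tilde O(rd/(KT))$ for every agent.
- The diversity condition $\lambda^+_{\min}(Z^*Z^{*\top})\ge\alpha K$ of Wang et al. (2026a) gives $\bar\ell\le1/(\alpha K)$, and hence $\tilde O(d/(\alpha KT))$.
- Taking $\bar\ell=1$ shows that every agent retains the single-agent rate $\tilde O(d/T)$.

### 5.2 Lower Bounds

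The lower bounds apply to any estimator that sees all the data. The instances have independent Gaussian states and satisfy Assumptions 1–3 with $\tau=1$ and $\kappa=9$. Put $\rho=\exp(C\sqrt{\log(4r)})$ for a large absolute constant $C$.

**Theorem 2 (Both terms are necessary).**

(a) Let $Z^\circ$ have columns of norm at most $1/4$ and leverages $\ell_j\le\bar\ell$. Consider instances with identical state distributions whose row space is contained in that of $Z^\circ$. The minimax risk of agent $k$ is at least $\frac1{32}\ell_k\min\{d/T,1/\bar\ell\}$.

(b) Let $d\ge r^2$, $T\le d/\rho$ and $\ell\in(0,1]$. Let $N$ be an integer with $1\le N\le\min\{K-1,rd/T\}$. Consider instances of rank at most $r$ in which $\ell_1\le\ell$ and at most $N$ other agents have nonzero leverage, each at most $\max\{1/N,\rho T/d\}$. The minimax risk of agent 1 is at least $\rho^{-1}\min\{1,N\ell\}$.

**Corollary 2 (Phase transition).** Let $\kappa\ge9$, $K\le d/r^2$ and $2/K\le\ell\le\bar\ell\le1$. Let $\mathfrak R$ be the minimax risk of agent 1 over instances of rank at most $r$ with $\ell_1\le\ell$ and $\max_j\ell_j\le\bar\ell$. Then
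$$\frac{d\ell}{64T}\le\mathfrak R\lesssim\frac{d\ell}T\qquad\text{if }T\ge3\Lambda d\bar\ell,$$
$$\frac1{2\rho}\min\Big\{1,\frac{rd\ell}T\Big\}\le\mathfrak R\lesssim\min\Big\{1,\frac{rd\ell}T\Big\}\qquad\text{if }T\le d\bar\ell/\rho.$$
Mix-TD attains both upper bounds without knowing $\ell$ or $\bar\ell$.

The next result shows that heterogeneity is what causes the transition.

**Proposition 1 (Common covariance).** If $\Sigma_1=\dots=\Sigma_K$, with the common value unknown, a polynomial-time estimator has risk $\lesssim(r+d/K+(d+K)\ell_k)/T$ for every $k$ and $T$.

Some restriction on $K$ is also needed.

**Proposition 2 (Many agents).** There are absolute constants $c,C'>0$ such that the following holds. Let $2\le r\le T$, $d\ge C'(r^2+T)$ and $K=\lfloor d/2\rfloor$. Over instances of rank at most $r$ with all leverages at most $3r/K$, the minimax risk of agent 1 is at least $c\min\{1,r^3/T^2\}$.

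At $T\asymp r^{3/2}$ this risk is constant, although $d\bar\ell/T=O(r^{-1/2})$.

## 6. Conclusion and Discussions

For $K\le d/r^2$, an agent pays $d\ell_k/T$ for its share of the representation. Heterogeneity adds up to $\ell_k$ for each collaborator that is still too atypical to be learned. Outside a subpolynomial window around the transition, this determines the individual minimax risk up to logarithms and $r^{o(1)}$.

Three questions remain. Theorem 1 holds for larger $K$, but we do not know the sharp rate there. The polynomial dependence on $\kappa$ and $\tau$ is not optimized. Finally, the proof uses a lookahead of order $\tau\log(\kappa KT)$, and does not cover one-step TD.

## References

- Allen-Zhu, Hazan, Hu, Li (2017). Linear convergence of a Frank–Wolfe type algorithm over trace-norm balls. NeurIPS.
- Boursier, Konobeev, Flammarion (2022). Trace norm regularization for multi-task learning with scarce data. COLT.
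- Cai, Chakraborty, Kpotufe (2026). The geometry of multitask learning: Sharp rates for shared subspace estimation. arXiv:2610.40713.
- Carlen, Lieb, Loss (2004). A sharp analog of Young's inequality on $S^N$ and related entropy inequalities. J. Geom. Anal.
- Chen, Du, Jamieson (2022). Active multi-task representation learning. ICML.
- Collins, Hassani, Mokhtari, Shakkottai (2021). Exploiting shared representations for personalized federated learning. ICML.
- Du, Hu, Kakade, Lee, Lei (2021). Few-shot learning via learning the representation, provably. ICLR.
- Even, Massoulié, Scaman (2022). On sample optimality in personalized collaborative and federated learning. NeurIPS.
- Ibragimov (1962). Some limit theorems for stationary processes. Theory Probab. Appl.
- Jin, Peng, Yang, Wang, Zhang (2022). Federated reinforcement learning with environment heterogeneity. AISTATS.
- Kong, Valiant (2018). Estimating learnability in the sublinear data regime. NeurIPS.
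- Labbi, Mangold, Moulines (2026). Best of both worlds in federated LSA: Speedup when possible, personalization always. arXiv:2610.11555.
- Niu, Su, Xu, Yang (2024). Learning with shared representations: Statistical rates and efficient algorithms. arXiv:2409.04919.
- Tripuraneni, Jin, Jordan (2021). Provable meta-learning of linear representations. ICML.
- Tropp (2016). The expected norm of a sum of independent random matrices: An elementary approach. High Dimensional Probability VII.
- Vu, Cho, Lei, Rohe (2013). Fantope projection and selection. NeurIPS.
- Wang, Yang, Su (2026a). Personalized multi-agent average reward TD-learning via joint linear approximation. arXiv:2603.02426.
- Wang, Yang, Su (2026b). Collaborative yet personalized policy training: Single-timescale federated actor-critic. arXiv:2605.14423.
- Xiong, Wang, Jiang, Li (2025). On the linear speedup of personalized federated reinforcement learning with shared representations. ICLR.
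- Zhang, Azizan (2026). Personalized collaborative learning with affinity-based variance reduction. ICLR.
- Zhang, Toso, Anderson, Matni (2024). Sample-efficient linear representation learning from non-IID non-isotropic data. ICLR.

# Appendices

## A. Preliminaries on Sampling

**Independence.** Put $\varphi=2^{-L/\tau}\le(12\kappa KT)^{-2}$. Given the earlier segments, each kept block is within $\varphi$ of a stationary block in total variation. All blocks can therefore be coupled to independent stationary ones, with failure probability at most $KT\varphi$. The loss is at most $4$, so this changes each risk by less than $1/T$. We assume independence from now on.

**Mean.** Telescoping (2) gives $\mathbb E[y+(x'-x)^\top z^k\mid s_0,\tilde s_0]=0$. Hence $\mathbb Eg(z)=A_k(z^k-z)$, with
$$A_k=\Sigma_k-\operatorname{Cov}(\phi(s_0),\phi(s_L)).$$
Ibragimov's (1962) inequality states that $|\operatorname{Cov}(f(s_0),h(s_L))|\le2\sqrt\varphi\,\|f\|_{L^2}\|h\|_{L^2}$. Applying it to centered linear functions of $\phi$ gives (4).

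**Noise.** For unit $u$ and $q\ge2$, Hölder's inequality and Assumption 3 give
$$\|u^\top g(z)\|_{L^q}\le4q(L+2\|z\|)\le12qL(1+\|z-z^k\|).\tag{5}$$
Write $\hat F(Z)=\mathcal A(Z^*-Z)+\Xi$ and $S=\operatorname{diag}(1+\|Ze_k-z^k\|)$. Given $Z$, the columns of $\Xi$ are independent and centered. For a fixed projector $\Pi$ of rank $p$,
$$\mathbb E(u^\top\Xi e_k)^2\lesssim\frac{S_{kk}^2}n,\qquad \mathbb E\|\Pi\Xi S^{-1}\|_{\rm op}^2\lesssim\frac{p+K}n.\tag{6}$$

The first bound follows from (5). For the second we use the following inequality (Tropp, 2016). If $X=\sum_iX_i$ is a sum of independent centered $d_1\times d_2$ matrices, then
$$\mathbb E\|X\|_{\rm op}^2\le C\log^2(2d_1+2d_2)\Big(\|\mathbb EXX^\top\|_{\rm op}+\|\mathbb EX^\top X\|_{\rm op}+\mathbb E\max_i\|X_i\|_{\rm op}^2\Big).\tag{7}$$
Take one summand per sample. The three terms are $\lesssim K/n$, $p/n$ and $p/n^2$. The last uses (5) with $q=2+\log(Kn)$.

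## B. Proofs of Lemmas 1 and 2

**Lemma 1.** Put $\Delta=W-Z$, $F=\mathcal A\Delta$ and $U=YQ-Z$. Then $Y(I-Q)=\beta F-U$ and $Y-W=\beta F-\Delta$. With $e=\|Y(I-Q)\|^2-\|Y-W\|^2$, expanding the squares gives
$$2\langle F,U\rangle=2\langle F,\Delta\rangle+(\|U\|^2-\|\Delta\|^2-e)/\beta.$$
By (4), with $\epsilon=1/(6\kappa)$,
$$\begin{aligned}2\langle\Delta,U\rangle_\Sigma&\ge2\|\Delta\|_\Sigma^2+(\beta^{-1}-\epsilon)\|U\|^2-(\beta^{-1}+3\epsilon)\|\Delta\|^2-e/\beta\\&\ge\|\Delta\|_\Sigma^2+\zeta\|U\|_\Sigma^2-e/\beta.\end{aligned}$$
Substitute this into the expansion of $\|W-Z^+\|_\Sigma^2=\|\Delta-\zeta U\|_\Sigma^2$. ∎

**Lemma 2.** Let $J$ be the diagonal projector onto the agents with $\ell_k\le\lambda/2$. Choose an orthonormal basis $(v_i)$ of the row space of $Z^*$ with $v_i^\top Jv_j=a_i\delta_{ij}$, and write $Z^*=\sum_iy_iv_i^\top$. Set
$$Q^*=\sum_{a_i\ge1/2}Jv_iv_i^\top J/a_i.$$
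This is a projector of rank at most $r$, and $Q^*_{kk}\le2\ell_kJ_{kk}\le\lambda$. Moreover,
$$\|Z^*(I-Q^*)\|^2=\sum_i(1-a_i)\|y_i\|^2+\sum_{a_i<1/2}a_i\|y_i\|^2\le2\|Z^*(I-J)\|^2\le2N_0.\qquad∎$$

## C. Proof of Lemma 3

Let $\mathcal T_iX=(1-\zeta)X+\zeta(X-\beta\mathcal AX)Q_i$. Lemma 1 with $W=0$ gives $\|\mathcal T_iX\|_\Sigma^2\le(1-\zeta)\|X\|_\Sigma^2$. The noise obeys
$$E_i=(I-\beta\mathcal A)G_i+\beta\Xi_i,\qquad G_{i+1}=\mathcal T_iG_i+\tfrac12\Xi_iQ_i=(1-\zeta)G_i+\zeta E_iQ_i,\tag{8}$$
where the $\Xi_i$ are martingale differences. The definition of $b_i$ gives, for $j\le i$,
$$1+\lambda\|\Delta_i\|^2\le nb_i,\qquad(1-\zeta)^{i-j}b_j\le(1-\zeta/2)^{i-j}b_i.\tag{9}$$

**Part 1.** We prove it together with
$$\max_k\mathbb E\|G_ie_k\|^2\le nb_i.\tag{10}$$
Both hold for $G_0=0$. Suppose (10) holds at all times $j<i$.

The weights $w_k=\|UQ_j^{1/2}e_k\|^2$ satisfy $\sum_kw_k\le\|U\|^2$ and $w_k\le\lambda\|U\|^2$. By (6) and (9),
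$$\mathbb E\langle U,\Xi_jQ_j^{1/2}\rangle^2\lesssim\frac1n\sum_kw_k\big(1+\|\Delta_je_k\|^2+nb_j\big)\le2b_j\|U\|^2.\tag{11}$$
A product of $l$ of the maps $\mathcal T_j$ has squared operator norm at most $\kappa(1-\zeta)^l$ with respect to the Frobenius norm. Unroll the first recursion for $G$ in (8), and use orthogonality of martingale differences with (9) and (11). This proves part 1 at all times up to $i$.

Part 1 and (11) now give $\mathbb E(u^\top E_jQ_je_k)^2\lesssim b_j(Q_j)_{kk}$ for unit $u$ and $j<i$. Apply Jensen's inequality to the second recursion for $G$ to obtain
$$\mathbb E(u^\top G_ie_k)^2\lesssim b_iq_k,\qquad q_k=\frac\zeta2\sum_{j<i}(1-\zeta/2)^{i-1-j}(Q_j)_{kk}.\tag{12}$$
Here $q_k\le\lambda$ and $\sum_kq_k\le r$. Thus $\mathbb E\|G_ie_k\|^2\lesssim d\lambda b_i\le\theta nb_i$. The implied factor depends on neither $i$ nor $\theta$, so (10) follows for small $\theta$.

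**Part 2.** By (6),
$$\mathbb E\|\Xi_iQ_i\|^2\lesssim rd/n+\theta\|\Delta_i\|^2+\theta\,\mathbb E\|G_i\|^2.$$
For small $\theta$, (8) therefore gives
$$\mathbb E\|G_{i+1}\|_\Sigma^2\le(1-\zeta/2)\mathbb E\|G_i\|_\Sigma^2+\Gamma(rd/n+\theta\|\Delta_i\|^2).$$
Unrolling proves the claim.

**Part 3.** Since $\mathcal A$ acts on each column separately, (12) gives
$$\mathbb E\|\Pi(I-\beta\mathcal A)G_i\|^2\lesssim prb_i.\tag{13}$$
For the other term of $E_i$,
$$\|\Pi\Xi_iQ^{1/2}\|^2\le\|\Pi\Xi_iS^{-1}\|_{\rm op}^2\operatorname{tr}(S^2Q).$$
For every $Q\in\mathcal Q$ we have $\operatorname{tr}(S^2Q)\le2r+2\lambda\|Z_i-Z^*\|^2$. By (9) and (12), this bound has expectation $\lesssim rnb_i$. Apply (6) conditionally on $Z_i$.

**Part 4.** By (6), (10) and (13),
$$\mathbb E\|\Pi E_i\|^2\lesssim r^2b_i+\frac rn\big(K+\|\Delta_i\|^2+Knb_i\big)\lesssim Db_i,$$
because $r^2\le rK\le D$ and $r/n\le\theta$. ∎

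## D. Proof of Lemma 4

Drop the index $t$. Let
$$f=\operatorname{tr}\bar Y(I-Q)\bar Y^\top\ge\|\bar Y(I-Q)\|^2,\qquad f^*=\|\bar Y(I-Q^*)\|^2.$$
Comparing the objective at $Q$ and $Q^*$ gives
$$f-f^*\le\langle\bar Y(Q-Q^*),E'+E''\rangle+\operatorname{tr}\big(E'(Q-Q^*)E''^\top\big)+1/T.\tag{14}$$

**The linear term.** Decompose
$$\bar Y(Q-Q^*)=\bar Y(I-Q^*)Q-\bar YQ^*(I-Q).$$
The second matrix has norm at most $\sqrt f+\sqrt{f^*}$. Let $\Pi_1$ and $\Pi_2$ project onto the column spaces of $\bar Y$ and $\bar YQ^*$. They are fixed under the conditioning, and have ranks at most $K$ and $r$. For $E\in\{E',E''\}$,
$$\langle\bar Y(Q-Q^*),E\rangle\le(\sqrt f+\sqrt{f^*})\big(\|\Pi_1EQ^{1/2}\|+\|\Pi_2E\|\big).$$
By parts 3 and 4 of Lemma 3, the last factor has second moment $\lesssim Db$.

**The quadratic term.** Let $\Pi'$ project onto the column space of $E'$. It has rank at most $K$ and is independent of $E''$. For every $\tilde Q\in\mathcal Q$,
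$$|\operatorname{tr}(E'\tilde QE''^\top)|\le\|E'\tilde Q^{1/2}\|\,\|\Pi'E''\tilde Q^{1/2}\|.$$
By Cauchy–Schwarz and part 3 of Lemma 3, the supremum over $\tilde Q$ has expectation $\lesssim r\sqrt{K(d+K)}\,b\le Db$.

Thus (14) becomes $f-f^*\le(\sqrt f+\sqrt{f^*})X_1+X_2$, where $X_1,X_2\ge0$ and $\mathbb EX_1^2+\mathbb EX_2\lesssim Db$. This implies $\sqrt f\le\sqrt{f^*}+X_1+\sqrt{X_2}$. ∎

## E. Proof of Theorem 1

If $n<r/\theta$, then $T\lesssim r/\theta$ and both claims are trivial for a large enough $\Lambda$. Assume otherwise.

**Step 1: the bias.** Put $a=\|\bar Y_t-Z^*\|\le4\kappa\|\Delta_t\|$. Lemmas 2 and 4 give $\|\bar Y_t(I-Q_t)\|\le a+\delta$, with $\delta=\sqrt{2N_0}+X$. For $\eta=1/(32\kappa^2)$,
$$(a+\delta)^2-a^2\le\eta a^2+(1+\eta^{-1})\delta^2,\qquad\eta a^2/\beta\le\tfrac14\|\Delta_t\|_\Sigma^2.$$
Lemma 1 with $W=Z^*$ therefore yields
$$\mathbb E\|\Delta_{t+1}\|_\Sigma^2\le(1-3\zeta/4)\,\mathbb E\|\Delta_t\|_\Sigma^2+\Gamma(N_0+D\,\mathbb Eb_t).\tag{15}$$

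Let $H=N_0+D/n$ and $\psi_t=(1-\zeta/4)^tK+2\Gamma H/\zeta$. We claim that $\mathbb E\|\Delta_t\|_\Sigma^2\le\psi_t$. This holds at $t=0$. If it holds up to time $t$, then $\psi_j\le(1-\zeta/4)^{j-t}\psi_t$ gives
$$D\,\mathbb Eb_t\le D/n+4\theta\kappa\psi_t/\zeta.$$
For $\theta\le\zeta^2/(16\kappa\Gamma)$, the right side of (15) is at most $(1-\zeta/2)\psi_t+\Gamma H\le\psi_{t+1}$. This proves the claim. By the choice of $M$,
$$\mathbb E\|\Delta_M\|^2+D\,\mathbb Eb_M\lesssim H.$$

**Step 2: the subspace.** Put $\mathcal E=Z_M-Z^*=G_M-\Delta_M$. For any fixed $c\in\mathbb R^K$, parts 1 and 2 of Lemma 3 give
$$\mathbb E\|\mathcal Ec\|^2\lesssim H\|c\|^2,\qquad\mathbb E\|\mathcal E\|^2\lesssim H+rd/n.\tag{16}$$
Let $\hat\Pi$ project onto $\hat S$. By Weyl's inequality,
$$\|(I-\hat\Pi)Z_M\|_{\rm op}=\sigma_{2r+1}(Z_M)\le\sigma_{r+1}(\mathcal E)\le\|\mathcal E\|/\sqrt r.$$
Take $c$ with $Z^*c=z^k$ and $\|c\|^2=\ell_k$. Then
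$$\mathbb E\operatorname{dist}(z^k,\hat S)^2\le2\,\mathbb E\|\mathcal Ec\|^2+2\ell_k\mathbb E\|\mathcal E\|^2/r\lesssim\ell_kH.\tag{17}$$
The optimality of truncated singular value decomposition also gives
$$\sum_k\operatorname{dist}(z^k,\hat S)^2\le4\|\mathcal E\|^2.\tag{18}$$

**Step 3: local TD.** Condition on $\hat S$. The point $\hat\Pi z^k$ lies in the unit ball of $\hat S$. Let $\varepsilon_i$ be the root mean squared distance from it to the $i$th local iterate. Since $\|I-A_k\|_{\rm op}\le1-1/(2\kappa)$, nonexpansiveness of the projection and (6) give
$$\varepsilon_{i+1}\le\Big(1-\frac1{2\kappa}\Big)\varepsilon_i+2\operatorname{dist}(z^k,\hat S)+\Gamma\sqrt{r/n}.$$
After $M$ steps,
$$\mathbb E\|\hat z^k-z^k\|^2\lesssim r/n+\mathbb E\operatorname{dist}(z^k,\hat S)^2.\tag{19}$$

We have $T\lesssim n$, and $N_0\le N$ for a large enough $\Lambda$. So (17) and (19) prove the first claim. The second follows from (16), (18), (19) and $N_0\le2r/\lambda$. ∎

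## F. Proof of Theorem 2

All states are drawn independently and have mean zero, with $\phi(x)=x$. Then (2) holds whenever $\mathbb E[R\mid x]=x^\top z^k$.

Call an agent *isotropic* if $x\sim\mathcal N(0,I_d)$ and $R=x^\top z+\xi/2$, where $\xi\sim\mathcal N(0,1)$ and $\|z\|^2\le3/4$. Changing its weight from $z$ to $z'$ gives KL divergence $2T\|z-z'\|^2$.

If $u$ is uniform on the unit sphere of $\mathbb R^m$, then $\mathbb Ee^{\langle v,u\rangle}\le e^{\|v\|^2/(2m)}$. For any data $\mathcal D$, the Donsker–Varadhan inequality gives $\mathbb E\|\mathbb E[u\mid\mathcal D]\|^2\le2I(u;\mathcal D)/m$. Hence
$$I(u;\mathcal D)\le m/4\quad\Longrightarrow\quad\mathbb E\|\hat u-u\|^2\ge1/2\ \text{ for every estimator }\hat u.\tag{20}$$

### F.1 Part (a)

Assume $\ell_k>0$. Let $c$ be the normalized projection of $e_k$ onto the row space of $Z^\circ$. Then $c_k^2=\ell_k$ and $c_j^2\le\bar\ell$. Use isotropic agents with
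$$Z^*=Z^\circ+\vartheta uc^\top,\qquad\vartheta^2=\tfrac1{16}\min\{d/T,1/\bar\ell\},$$
where $u$ is uniform on the unit sphere of $\mathbb R^d$. All columns have norm at most $1/2$, and $I(u;\mathcal D)\le2T\vartheta^2\le d/8$. By (20), the risk is at least $\vartheta^2\ell_k/2$. ∎

### F.2 Hiding a direction behind random rotations

Fix integers $j,m$. Let $u$ be uniform on the unit sphere of $\mathbb R^m$, and let $O_1,\dots,O_{j-1}$ be independent Haar orthogonal matrices. Put $q_j=u$ and $q_i=O_iq_{i+1}$.

A sample is generated from independent $w_1,\dots,w_j\sim\mathcal N(0,I_m)$ and $\xi\sim\mathcal N(0,1)$. Its state has $j$ blocks:
$$x^{(i)}=\tfrac23\big(w_i+\tfrac12O_iw_{i+1}\big)\ \ (i<j),\qquad x^{(j)}=\tfrac23w_j,\qquad R=\tfrac12(q_1^\top w_1+\xi).$$
The state covariance lies between $I/9$ and $I$. By telescoping, the value weight has blocks
$$z^{(i)}=\tfrac34\big(-\tfrac12\big)^{i-1}q_i,\qquad\|z\|^2\le3/4.\tag{21}$$
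The size of the $u$-component thus halves with each link. The information about $u$ falls much faster.

**Lemma 5.** Let $B\ge2$ and $n'\ge1$ be integers with $2Bn'\le m$. Then $n'$ samples carry information at most $mB^{-j}/4+C_0$ about $u$, where $C_0$ is an absolute constant.

*Proof.* We first prove a contraction inequality. Let $q$ be uniform on the sphere, and let $\mathcal D$ be data with $I(q;\mathcal D)<\infty$. Let $V_1,\dots,V_B$ be the projections of $q$ onto mutually orthogonal subspaces of dimension $n'$. Put $V=(V_1,\dots,V_B)$.

The density of $\sqrt m\,V$ relative to the standard Gaussian is $f_{m-Bn'}(m-\|v\|^2)/f_m(m)$, where $f_l$ is the $\chi^2_l$ density. Since $Bn'\le m/2$, Stirling's formula bounds this ratio by an absolute constant $e^{C_0}$.

Writing $\mathsf h$ for differential entropy, $\sum_a\mathsf h(V_a)-\mathsf h(V)$ is the smallest KL divergence from the law of $V$ to a product law. It is therefore at most $C_0$. Subadditivity of conditional entropy gives $\sum_aI(V_a;\mathcal D)\le I(q;\mathcal D)+C_0$. Averaging over rotations, an independent uniform projector $\Pi$ of rank $n'$ satisfies
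$$I(\Pi q;\mathcal D\mid\Pi)\le(I(q;\mathcal D)+C_0)/B.\tag{22}$$

Now let $W_i\in\mathbb R^{m\times n'}$ collect the samples of $w_i$. Define
$$\mathcal D_1=(W_1,\text{rewards}),\qquad\mathcal D_{i+1}=(\mathcal D_i,W_{i+1},O_iW_{i+1}),\qquad I_i=I(q_i;\mathcal D_i).$$
The observations are a function of $\mathcal D_j$, and $I_1\le n'/2$.

The vector $q_1$ is uniform and independent of all the rotations. Hence $(O_i,W_{i+1})$ is independent of $(q_i,\mathcal D_i)$, and also of $q_{i+1}=O_i^\top q_i$.

Condition on $W_{i+1}$ and $O_iW_{i+1}$, and let $\Pi$ project onto the column space of the latter. The map $O_i^\top$ is then known on that space, and is a uniformly random isometry between the orthogonal complements. Since $\|q_i\|=1$, it follows that $\mathcal D_i\to\Pi q_i\to q_{i+1}$ is a Markov chain. Data processing and (22) give $I_{i+1}\le(I_i+C_0)/B$. Iterating proves the lemma. ∎

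### F.3 Part (b)

Take
$$j=1+\big\lceil\sqrt{\log_4(4r)}\big\rceil,\qquad B=4^j,\qquad m=\lfloor d/j\rfloor.$$
Then $B\ge16$ and $B^j\ge4r$. Choose the constant in $\rho$ so that $\rho\ge8B^2j$ and $\sqrt\rho\ge16C_0j$. As $d\ge\max\{r^2,\rho\}\ge r\sqrt\rho$, we have $rC_0\le m/8$. Put
$$h_0=\Big\lfloor\frac m{2BT}\Big\rfloor\ge\frac d{8BjT},\qquad h=\min\{h_0,N\},\qquad r'=\min\{r,\lfloor N/h\rfloor\}.$$
These satisfy $N/(8Bj)\le r'h\le N$.

**The instance.** Among the agents other than agent 1, form $r'$ groups of $h$. Each group shares an environment from F.2. The groups have the same $u$ and independent rotations. Unused coordinates are standard Gaussian and have zero weight.

Agent 1 is isotropic. Its weight is $\vartheta$ times the average weight of these $r'h$ agents, where $\vartheta^2=\min\{1,r'h\ell\}$. All remaining agents are isotropic with zero weight.

The rank is at most $r$, and $\ell_1\le\vartheta^2/(r'h)\le\ell$. Each group member has leverage at most $1/h\le\max\{1/N,\rho T/d\}$.

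**The information.** The groups are independent given $u$, so their total information is at most the sum of their individual informations. Agent 1 adds at most $2T\le m/16$. Lemma 5 with $n'=hT$ gives
$$I(u;\mathcal D)\le r(mB^{-j}/4+C_0)+2T\le m/4.$$
By (21), the $j$th block of $z^1$ is $\frac34(-\frac12)^{j-1}\vartheta u$. By (20), the risk is at least
$$\frac{\vartheta^2}B\ge\frac{\min\{1,N\ell\}}{8B^2j}\ge\frac{\min\{1,N\ell\}}\rho.\qquad∎$$

## G. Other Supporting Results

**Proof of Corollary 2.** We have $D\le3d$ and $r\le d\ell$. The upper bounds follow from Theorem 1 and the trivial bound $4$. In the first case $N=0$, and in the second $N\le\Lambda rD/T$.

For the first lower bound, apply Theorem 2(a) to a matrix with $\lceil1/\ell\rceil$ equal nonzero columns and all other columns zero. For the second, apply Theorem 2(b) with $N=\min\{K-1,\lfloor rd/T\rfloor\}\ge1/\bar\ell$. ∎

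**Proof of Proposition 1.** Let $\Sigma$ be the common covariance. By (4) and (6), the quantity $\varepsilon=\|\hat F(0)-\Sigma Z^*\|_{\rm op}$ satisfies $\mathbb E\varepsilon^2\lesssim(d+K)/n$. The top $r$ left singular subspace $S_0$ of $\hat F(0)$ satisfies $\operatorname{dist}(\Sigma z^k,S_0)\le2\varepsilon\sqrt{\ell_k}$.

Let $\hat\Sigma$ average $xx^\top$ over one batch from every agent, with eigenvalues clipped to $[1/\kappa,1]$. Clipping at most doubles the error and keeps it below $1$. So (7) gives $\mathbb E\|\hat\Sigma-\Sigma\|_{\rm op}^2\lesssim d/(Kn)$. For $\hat S=\hat\Sigma^{-1}S_0$,
$$\operatorname{dist}(z^k,\hat S)\le\kappa\big(\|\hat\Sigma-\Sigma\|_{\rm op}+2\varepsilon\sqrt{\ell_k}\big).$$
Run Step 3 of Algorithm 1 and apply (19). ∎

**Proof of Proposition 2.** Put $m=K$ and $p=r-1$. Let $H$ be a uniform orthonormal $p$-frame in the first $m$ coordinates, and $u$ a uniform unit vector in the next $m$. For $k\ge2$, draw uniform signs $\sigma_k\in\{\pm1\}^p$. Put $h_k=H\sigma_k/\sqrt{32T}$ and $\gamma=\|h_k\|^2=p/(32T)$.

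Let $(\frac32x,R)$ be centered Gaussian with covariance $I+h_ka^\top+ah_k^\top$, where $a=u+e_{d+1}$. Then
$$z^k=\frac{3(h_k-\gamma u)}{2(1-\gamma)}.$$
Agent 1 is isotropic, with $z^1=\vartheta u$ and $\vartheta=\min\{1/2,\sqrt r\gamma\}$.

*Leverage.* The weights are images, under one linear map, of the vectors $(\sigma_k,1)$ and a vector $(0,t)$ with $t^2\le r$. The matrix $\sum_{k\ge2}(\sigma_k,1)(\sigma_k,1)^\top$ has expected squared distance at most $r^2(K-1)$ from $(K-1)I$. For large $C'$, it therefore dominates $(K-1)I/2$ with probability at least $0.99$. On this event all leverages are at most $3r/K$.

*Information.* Fix $u$, and compare the rescaled data of agents $k\ge2$ with standard Gaussian data. Use primes for an independent copy of $(H,\sigma)$. The likelihood ratios of $\mathcal N(0,I+E)$ and $\mathcal N(0,I+E')$ have inner product $\det(I-EE')^{-1/2}$. Hence
$$1+\chi^2=\mathbb E\prod_{k\ge2}(1-2h_k^\top h_k')^{-T}.$$
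For $|v|\le1/2$ and $w=\operatorname{artanh}v$,
$$\tfrac12\big[(1-v)^{-T}+(1+v)^{-T}\big]=(\cosh w)^T\cosh(Tw)\le\cosh(4Tv).$$
Given $\Omega=H^\top H'$, the factors are independent. Comparing signs with Gaussians, each has mean at most
$$\mathbb Ee^{\sigma^\top\Omega\sigma'/4}\le\det(I-\Omega^\top\Omega/16)^{-1/2}\le e^{\|\Omega\|^2/16}.$$

Realize $H$ as the polar factor of a standard Gaussian $m\times p$ matrix $G$. Then $\mathbb E[G\mid H]=sH$, with $s\ge\mathbb E\sigma_{\min}(G)\ge\sqrt m-\sqrt p\ge\sqrt m/2$. By Jensen's inequality,
$$1+\chi^2\le\mathbb Ee^{m\|\Omega\|^2/16}\le\mathbb Ee^{\|G^\top H'\|^2/4}=2^{p^2/2}.$$
Thus $I(u;\mathcal D)\le p^2+2T\le m/4$, and (20) applies.

We may assume $\|\hat u\|\le1$, so the event on which the leverage bound fails contributes at most $0.04$ to the error in $u$. The minimax risk is therefore at least $0.46\,\vartheta^2\ge c\min\{1,r^3/T^2\}$. ∎
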